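# POSITIVE FEEDBACK AND THE LEARNABILITY OF STATE-DEPENDENT QUEUEING NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Admission control in one two-sided queue can be learned with polynomial regret when its rates are monotone. In a network, rates also respond to other queues: congestion repels arrivals, while network effects attract them. We determine which patterns of interaction permit polynomial regret. Our networks are Markovian and fully observed, with known bounded rewards, open routing, and service rates that are positive, non-decreasing functions of their own queue. If other queues can accelerate a queue's departures, the agent must be allowed to remove entities from it. Say that queue $j$ *excites* queue $i$ if lengthening $j$ may raise the arrival rate or lower the abandonment rate of $i$. We prove that a pattern is polynomially learnable if and only if no cycle of excitation and routing edges contains an excitation edge. Without such a cycle, regret $\tilde O(\kappa dRS\sqrt{PT}+\kappa(dRS)^2P)$ is achievable by time $T$, with the minimal service rate normalized to one. Here there are $d$ queues of capacity $S$, $R$ bounds the mean route length, $P$ counts the unknown rate values, and $\kappa$ bounds the total event rate. With such a cycle, some networks of that pattern force linear regret at a horizon exponential in $S$. The guarantees are statistical rather than computational.

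## 1 INTRODUCTION

Queue lengths shape demand in many service systems. Long lines drive customers away, idle drivers draw riders to a platform, and waiting riders draw drivers. These responses are rarely known in advance, which makes admission control a reinforcement learning problem. The difficulty is scale. The diameter of the Markov Decision Process (MDP) is typically exponential in the capacity, and the number of states is exponential in the number of queues.

Problem-specific methods avoid the diameter for a single queue (Anselmi et al., 2022; Weber et al., 2024). The closest work to ours, which we cite as (TSAC), treats one two-sided queue with unknown state-dependent rates. It shows that the optimal bias is polynomial when the rates are monotone, and that it can be exponential otherwise. Its proof uses the birth-death structure, and it leaves networks and compatibility constraints for future work.

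For networks, Anselmi et al. (2024) study partially observed Jackson networks with constant rates. They assume a mixing bound and compete with policies that see only the total population. Comte & Moyal (2025) optimize over balanced policies in quasi-reversible systems. General bounds for tabular MDPs (Zamir et al., 2026) and factored MDPs (Osband & Van Roy, 2014; Xu & Tewari, 2020) involve a diameter or a bias span. They leave open which queueing networks have a small span.

Monotonicity in each coordinate does not settle this question. If two sides of a market attract each other, an empty market can stay almost empty although a full one would sustain itself. This is the chicken-and-egg problem of Caillaud & Jullien (2003). Mutual repulsion can also produce several stable regimes, and Thomas's necessary condition for multistationarity counts both as positive circuits (Thomas, 1981; Soulé, 2003). We show that optimal control separates the two cases. Cycles of repulsion are harmless, while every cycle of attraction can make learning exponentially slow.

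### 1.1 CONTRIBUTIONS

Under Assumptions 1 and 2 below, we classify all interaction patterns on any number of queues (Theorem 1).

- Without positive feedback, the optimal bias span is polynomial in the number of queues, the capacity, the mean route length and the rate bounds. The regret is polynomial in these quantities and the number of unknown rates. This covers Jackson networks with balking, loss networks, and matching networks with arbitrary compatibilities and one-directional network effects.
- Every pattern with positive feedback contains networks that take exponentially long to learn. The benchmark is an informed agent with the same initial state and horizon, so the loss is due to learning.
- The span bound survives weak feedback, and it fails if Assumption 2 is dropped.

### 1.2 PAPER STRUCTURE

Section 2 defines the model, Section 3 gives the algorithm, and Section 4 states the results. The Appendix contains all proofs and several examples.

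## 2 PROBLEM FORMULATION

There are $d$ queues of capacity $S$. The state is $x\in\mathcal X=\{0,\dots,S\}^d$, and $|x|=\sum_i x_i$. Inequalities between states are coordinatewise. Time is continuous, and four kinds of events occur at queue $i$.

- **Arrivals**, of one or more types, have total rate $\Lambda_i(x)$. The agent admits or rejects each one, and must reject when $x_i=S$.
- **Offers**, of one or more types, have total rate $M_i(x)$. If the agent accepts, one entity leaves queue $i$. An offer may represent a counterpart who does not wait.
- **Abandonments** have rate $\gamma_i(x)$, and each removes one entity.
- **Services** have rate $\mu_i(x_i)$. The served entity moves to queue $j\ne i$ with probability $p_{ij}$, and is lost if that queue is full. With the remaining probability it leaves.

The last three rates are zero when $x_i=0$. The division of $\Lambda_i$ and $M_i$ among types is unrestricted. We write $q_e(x)$ for the rate of event $e$, where $e$ includes the type or destination. Decision $a$ on event $e$ leads to state $x^{e,a}$.

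A possibly empty set $\mathcal C$ of queues is *clearable*. At any time, the agent may remove a bundle $z\le x$ from a given finite list. Bundles are nonzero vectors of non-negative integers supported on $\mathcal C$, and the list contains the unit vector of every clearable queue. A match between compatible entities is a bundle of size two.

The agent earns $r^h(x)$ per unit time, $r(x,e,a)$ at each event, and $r(x,z)$ at each removal. These are arbitrary known numbers in $[-1,1]$.

**Assumption 1.** *The total event rate is at most $Q$ in every state. Each $\mu_i$ is non-decreasing, with $\mu_i(1)\ge q^{\min}>0$. The expected number $w_i$ of services on a route starting at $i$ is at most $R<\infty$.*

**Assumption 2.** *If queue $i$ is not clearable, then $\gamma_i$ and $M_i$ are non-increasing in $x_j$ for every $j\neq i$.*

Assumption 2 holds automatically when all queues are clearable, or when departure rates depend only on their own queue. Note that $w_i=1+\sum_jp_{ij}w_j$. We set

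$$\kappa=\frac{Q}{q^{\min}},\qquad \rho=2+4Q,\qquad W=S\sum_iw_i\le dRS.$$

A *signature* is a directed graph on the queues with three sets of edges, $E^{\Lambda}$, $E^{\gamma}$ and $E^{p}$. The first two may contain loops. A network *conforms* to the signature if

- $\Lambda_i$ is non-increasing in $x_j$ whenever $(j,i)\notin E^\Lambda$;
- $\gamma_i$ is non-decreasing in $x_j$ whenever $(j,i)\notin E^\gamma$;
- $p_{ji}=0$ whenever $(j,i)\notin E^p$.

Edges in $E^\Lambda\cup E^\gamma$ are *excitatory*. Congestion effects need no edge, however strong or numerous they are. The signature has **positive feedback** if some directed cycle, possibly a loop, contains an excitatory edge.

The learner observes all states and events. For each event $e$, it knows a statistic $\phi_e(x)$ that determines the unknown rate $q_e(x)$ wherever $e$ is possible. A *cell* is an event together with a value of its statistic, and $P$ is the number of cells. For example, an event whose rate depends on $k$ known queues contributes at most $(S+1)^k$ cells.

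Let $V_T(x)$ be the largest expected reward on $[0,T]$ from state $x$ when the rates are known. The learner starts empty, and its regret is

$$\mathrm{Reg}(T)=V_T(0)-\mathbb E[\text{reward on }[0,T]].$$

For $v:\mathcal X\to\mathbb R$, define

$$\mathcal Bv(x)=r^h(x)+\sum_eq_e(x)\max_a\big[r(x,e,a)+v(x^{e,a})-v(x)\big],$$

$$\mathcal Rv(x)=\max_{z\le x}\big[r(x,z)+v(x-z)-v(x)\big],$$

where an empty maximum is $-\infty$. The optimal gain $g$ and bias $h$ solve

$$\max\{\mathcal Bh(x)-g,\ \mathcal Rh(x)\}=0\qquad\text{for all }x. \tag{1}$$

We write $\mathrm{sp}(h)=\max h-\min h$. Lemma 1 shows that a solution exists and that $|V_T(x)-gT|\le \mathrm{sp}(h)$.

## 3 REINFORCEMENT LEARNING ALGORITHM

The algorithm combines the doubling episodes of UCRL2 (Auer et al., 2008) with span-constrained optimism (Bartlett & Tewari, 2009; Fruit et al., 2018). It takes a horizon $T\ge1/Q$, the rate bound $Q$, and a span bound $H\ge1$. It does not need the signature.

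### 3.1 CONFIDENCE INTERVALS

For a cell $c$, let $\tau_c(t)$ be the time spent up to $t$ in states where its event is possible and its statistic has the given value. Let $N_c(t)$ count the occurrences of the event during that time. Set

$$\zeta=1+\sqrt{\log\big(2P\lceil QT\rceil(1+\rho T)\big)}.$$

Episode $k$ starts at time $t_k$. The set $\mathcal Q_k(x)$ contains the non-negative rate vectors $\tilde q$ on the events possible at $x$ that have total at most $Q$ and satisfy

$$\Big|\sqrt{\tilde q_e\,\tau_c(t_k)}-\sqrt{N_c(t_k)}\Big|\le\zeta,\qquad c=(e,\phi_e(x)). \tag{2}$$

### 3.2 FINDING AN OPTIMISTIC POLICY

Let $\mathcal B_kv(x)$ be the maximum of the expression for $\mathcal Bv(x)$ over rates in $\mathcal Q_k(x)$. We choose $(g_k,v_k)$ to maximize $g_k$ subject to

$$0\le v_k\le H,\qquad \max\{\mathcal B_kv_k(x)-g_k,\ \mathcal Rv_k(x)\}\ge0\quad\text{for all }x. \tag{3}$$

The feasible set is non-empty and closed, and the constraint at $x=0$ bounds $g_k$ above. A maximizer therefore exists.

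**Algorithm 1** Span-constrained optimism for networks

For $k=1,2,\dots$, until time $T$:

1. Form the sets $\mathcal Q_k(x)$. If one is empty, reject everything until time $T$.
2. Solve (3).
3. In state $x$, make a maximizing removal if $\mathcal Rv_k(x)\ge0$. Otherwise wait, and answer event $e$ with a decision maximizing $r(x,e,a)+v_k(x^{e,a})$.
4. Repeat step 3 until $\tau_c+1/Q$ has doubled since $t_k$ for some cell $c$.

## 4 REGRET BOUNDS

All networks in this section satisfy Assumptions 1 and 2 unless stated otherwise.

### 4.1 BOUNDING THE BIAS

A *layering* assigns an integer $\ell(i)$ to each queue, with $\ell(i)\le\ell(j)$ whenever $p_{ij}>0$. It has *defect at most $\eta$* if

$$\Lambda_i(x)\le(1+\eta)\Lambda_i(y),\qquad \gamma_i(y)\le(1+\eta)\gamma_i(x) \tag{4}$$

for every $i$ and all $y\le x$ that agree on the layers below $\ell(i)$.

If a signature has no positive feedback, number its strongly connected components in topological order. Every excitatory edge then leads to a strictly higher layer. Each conforming network therefore has a layering of defect zero.

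**Proposition 1.** *If a network has a layering of defect at most $\eta\le\kappa^{-1/2}$, then*

$$\mathrm{sp}(h)\le\frac{60\rho W^2}{q^{\min}}\exp\big(2\eta W\sqrt\kappa\big).$$

*In particular, $\mathrm{sp}(h)\le60\rho(dRS)^2/q^{\min}$ if the network conforms to a signature without positive feedback.*

The proof lets an initially empty network catch up with an optimally controlled one, layer by layer. Rejections and removals keep the follower below the leader, so it suffers less congestion. Once the lower layers agree, it also receives all the excitation that the leader does. A small change of measure closes the remaining gap.

The uncontrolled network need not mix quickly. Take two queues with unit service rates, $\Lambda_1=2\cdot\mathbf 1\{x_2=0\}$ and $\Lambda_2=2\cdot\mathbf 1\{x_1=0\}$. If every arrival is admitted, emptying the network from $(S,0)$ takes time of order $2^S$. Yet the optimal bias span is $O(S^2)$ for every choice of rewards.

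The next result shows two limits of Proposition 1.

**Proposition 2.** *(a) For every $\eta>0$ and even $S$, there is a single queue of defect $\eta$ with $\mathrm{sp}(h)\ge(1+\eta)^{(S-2)/4}$.*

*(b) There are three-queue networks with no positive feedback, satisfying Assumption 1 with fixed constants but violating Assumption 2, for which $\mathrm{sp}(h)\ge e^{\Omega(S)}$.*

### 4.2 REGRET ANALYSIS

**Proposition 3.** *Let $H\ge\max(1,\mathrm{sp}(h))$ and $T\ge1/Q$. Put $\bar H=H+dS$ and $B=16\zeta^2P\log(1+QT)$. Algorithm 1 satisfies*

$$\mathrm{Reg}(T)\le10\sqrt{\rho B\bar HT}+27B\bar H.$$

*The same bound holds with $gT$ in place of $V_T(0)$.*

Without positive feedback, we may take $H=60\rho(dRS)^2/q^{\min}$. For $q^{\min}=1$ this gives

$$\mathrm{Reg}(T)=\tilde O\big(\kappa\,dRS\sqrt{PT}+\kappa\,(dRS)^2P\big). \tag{5}$$

A single cycle rules out any such guarantee.

**Proposition 4.** *Fix a signature with positive feedback, any clearable set and any list of bundles. There is a constant $c>0$, depending only on $d$, such that for all large $S$ there are two conforming networks $\mathcal N_0,\mathcal N_1$ with the following properties.*

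1. *They have the same rewards, $q^{\min}=1$, $Q=10d^2$ and $R\le d$. Each rate depends on at most two queues.*
2. *The optimal bias of $\mathcal N_1$ has span at least $e^{cS}$.*
3. *For some $T\ge e^{cS}$, every learner has $\mathrm{Reg}(T)\ge cT$ on at least one of them.*

Call a signature *polynomially learnable* if there are a polynomial $p$ and an exponent $a<1$ with the following property. For every choice of the data known to the learner and every $T\ge1/Q$, some learner has regret at most $p(S,P,R,Q,1/q^{\min})(QT)^a$ on all conforming networks.

**Theorem 1.** *Fix a signature and a clearable set, and consider the conforming networks that satisfy Assumptions 1 and 2. The following are equivalent.*

1. *The signature has no positive feedback.*
2. *The optimal bias span is bounded by a polynomial in $S$, $R$, $Q$ and $1/q^{\min}$.*
3. *The signature is polynomially learnable.*

*When these hold, the bounds are also polynomial in $d$, uniformly over signatures.*

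*Proof.* Propositions 1 and 3 show that the first statement implies the other two, with the stated uniformity. If the first fails, Proposition 4 contradicts both, since its networks have $P=O(S^2)$ for fixed $d$. $\square$

The theorem classifies signatures by their worst case. A particular network with a feedback cycle may still be easy, as Proposition 1 shows when $\eta$ is small.

## 5 CONCLUSION AND FUTURE WORK

Within our model, one graph condition decides whether a pattern of state dependence can be learned at scale. In a matching market, either side may attract the other without harming learnability. When both sides can wait at once and each attracts the other, no polynomial guarantee is possible.

Three questions remain. We have not classified signatures without Assumption 2, and Proposition 2(b) shows that the criterion must change there. We do not claim that the exponents in (5) are optimal. Finally, Algorithm 1 plans over the full state space. Planning is NP-hard in general (Appendix D), so efficient algorithms will require further structure.

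## A BEHAVIOR UNDER THE OPTIMAL POLICY

A *decision rule* at $x$ assigns a possibly randomized decision to each event. Under such a rule, the *drift* of a function $v$ is

$$Lv(x)=\sum_eq_e(x)\,\mathbb E[v(x^{e,a})-v(x)].$$

Each removal uses an entity that was present initially or admitted later. Hence, for any policy and initial state,

$$\mathbb E\,\big|\text{reward on }[0,T]\big|\le(1+2Q)T+dS. \tag{6}$$

**Lemma 1.** *Equation (1) has a solution, with $h$ unique up to a constant. Moreover, $|V_T(x)-gT|\le\mathrm{sp}(h)$ and $|g|\le1+2Q$.*

*Proof.* Consider the finite MDP whose actions specify, for each event, a decision followed by a sequence of removals. Services alone can empty the network, so this MDP is unichain. Finite unichain MDPs have a solution to the average-reward optimality equation (Puterman, 2005, Section 8.4, after uniformization). Thus there are $g$ and $\bar h$ with

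$$g=r^h(x)+\sum_eq_e(x)\Big[\max_a\big(r(x,e,a)+h(x^{e,a})\big)-\bar h(x)\Big].$$

Here $h(x)$ is the maximum, over possibly empty removal sequences from $x$, of their reward plus $\bar h$ at the final state. Then $\mathcal Rh\le0$, and $h\ge\bar h$ gives $\mathcal Bh\le g$. If the empty sequence is optimal at $x$, then $\mathcal Bh(x)=g$. Otherwise $\mathcal Rh(x)=0$. This proves (1).

For any solution, the accumulated reward plus $h(X_t)-gt$ is a supermartingale under every policy, and a martingale under a greedy one. This gives the bound on $V_T$, and (6) then bounds $g$. Every policy reaches $0$ in bounded expected time. Stopping there identifies $h(x)-h(0)$ as the optimal expected reward minus $g$ times the elapsed time, which proves uniqueness. $\square$

### A.1 BOUNDS ON THE BIAS

We use the idea of chasing a reference policy (Emek et al., 2020), coupling by change of measure (Arnaudon et al., 2006), and a maximum principle in doubled variables (Ishii & Lions, 1990). The layered coupling of Lemma 3 is what makes these tools apply here.

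Normalize $\min h=0$. For a constant $\delta>0$, put

$$f(x)=h(x)-|x|,\qquad \psi(y)=h(y)+|y|+\delta.$$

**Lemma 2.**

1. *At each $x$, either some bundle has $f(x-z)\ge f(x)$, or some decision rule has $Lf(x)\ge-\rho$.*
2. *No removal increases $\psi$, and $L\psi\le\rho$ under every decision rule.*
3. *$\psi(0)\le\delta+dS+\rho W/q^{\min}$.*

*Proof.* A removal earns a reward in $[-1,1]$ and lowers $|x|$ by at least one. While waiting, the reward rate is at most $1+Q$ in absolute value, and the drift of $|x|$ is at most $Q$ in absolute value. The first two claims now follow from (1) and $|g|\le1+2Q$.

For the third, start at a minimizer of $h$ and reject everything. The function $\sum_iw_iy_i\le W$ has drift at most $-q^{\min}$ until the network empties. Emptying therefore takes expected time at most $W/q^{\min}$. Apply Dynkin's formula to $\psi$. $\square$

For $y\le x$, call $x_i-y_i$ the *gap* at queue $i$. For a layer $b$, define

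$$\Phi_b(x,y)=\sum_{\ell(i)=b}w_i(x_i-y_i)+S\sum_{\ell(i)>b}w_i.$$

Set $\Phi(x,x)=0$. Otherwise set $\Phi=\Phi_b$, where $b$ is the lowest layer with a positive gap. Then $0\le\Phi\le W$, and

$$\Phi(x,y)\le\Phi_b(x,y)\quad\text{whenever all gaps below layer }b\text{ vanish.} \tag{7}$$

**Lemma 3.** *Let the layering have defect at most $\eta$. Let $y\le x$ with $y\ne x$, let $0<\varepsilon\le q^{\min}$, and fix a decision rule at $x$ with drift $L$. There are jump rates from $(x,y)$ to pairs $(x',y')$ with $y'\le x'$ whose generator $\mathcal L$ satisfies*

$$\mathcal Lf=Lf(x),\qquad \mathcal L\log\psi\le\frac\rho\delta+\frac{\varepsilon^2}{q^{\min}}+\eta^2Q,\qquad\mathcal L\Phi\le-\varepsilon.$$

*Here $f$ is applied to the first state and $\psi$ to the second.*

*Proof.* Call $x$ the leader and $y$ the follower. Let $b$ be the lowest layer with a gap, and choose $i^*$ in that layer with $y_{i^*}<x_{i^*}$. Call queue $i$ *active* if $\ell(i)\le b$. Condition (4) applies to every active queue.

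Under the leader's rule, let $\alpha_i\le\Lambda_i(x)$ be the admission rate and $\beta_i\le M_i(x)$ the rate of accepted offers.

*The follower's rule.* By randomizing, the follower admits at rate $\min(\alpha_i,\Lambda_i(y))$ at active queues, and admits nothing elsewhere. This is feasible because $\alpha_i>0$ implies $y_i\le x_i<S$. It accepts offers at rate $\beta_i$ if $i\notin\mathcal C$ and $y_i=x_i$, which Assumption 2 permits. It declines all other offers.

*Change of measure.* We modify three kinds of follower rates.

- Admissions at active queues get rate $\alpha_i$.
- Abandonments at active queues get rate $\min(\gamma_i(x),\gamma_i(y))$.
- Services at $i^*$ get rate $(\mu_{i^*}(y_{i^*})-\varepsilon)^+$, with unchanged routing.

Write $u_m$ and $\tilde u_m$ for the original and modified rates of move $m$, and $y^m$ for its result. By (4), $u_m=0$ implies $\tilde u_m=0$, and

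$$\sum_{m:\,u_m>0}\frac{(\tilde u_m-u_m)^2}{u_m}\le\eta^2Q+\frac{\varepsilon^2}{q^{\min}}.$$

For $u>0$, $\tilde u\ge0$ and real $t$,

$$\tilde ut-u(e^t-1)\le\tilde u\log\frac{\tilde u}u-\tilde u+u\le\frac{(\tilde u-u)^2}u.$$

Take $t=\log(\psi(y^m)/\psi(y))$ and sum over moves. Lemma 2 and $\psi\ge\delta$ give

$$\sum_m\tilde u_m\log\frac{\psi(y^m)}{\psi(y)}\le\frac\rho\delta+\frac{\varepsilon^2}{q^{\min}}+\eta^2Q. \tag{8}$$

*The coupling.* Group abandonments and accepted offers at a queue into one move, called an exit. Each admission, exit, or service to a given destination has a leader rate and a modified follower rate. Both copies make the move at the smaller rate. The copy with the larger rate makes it alone at the difference.

Admissions are joint at active queues and are made by the leader alone elsewhere. They preserve the order and all active gaps.

At an active queue, the follower's exit rate is at most the leader's, so exits do not increase active gaps. An exit by the leader alone can break the order only if $y_i=x_i$. If also $i\notin\mathcal C$, Assumption 2 makes the follower's modified exit rate at least $\gamma_i(x)+\beta_i$, so no such exit occurs. If $i\in\mathcal C$, we let the follower remove one entity at the same moment. This preserves the order and does not increase $\psi$.

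The follower's modified service rate is at most the leader's, with equality when $y_i=x_i$. A joint service preserves the order and increases no gap, even when the destination is full. A service by the leader alone requires a gap at its source $i$. It therefore preserves the order and affects only layers at or above $\ell(i)\ge b$. If $\ell(i)>b$, it leaves $\Phi_b$ unchanged. If $\ell(i)=b$, it changes $\Phi_b$ on average by at most

$$-w_i+\sum_jp_{ij}w_j=-1.$$

Such services occur at $i^*$ at rate at least $\varepsilon$. If $y_{i^*}>0$, this follows from the modification. If $y_{i^*}=0$, it follows from $\mu_{i^*}(x_{i^*})\ge q^{\min}$.

No jump creates a gap below layer $b$, so (7) gives $\mathcal L\Phi\le\mathcal L\Phi_b\le-\varepsilon$. The leader's rates are unchanged, and (8) bounds $\mathcal L\log\psi$. $\square$

**Proof of Proposition 1.** Let $H_0=\max h$, and assume $H_0>0$. Choose

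$$\varepsilon=\max\Big(\frac{q^{\min}}W,\ \eta\sqrt{q^{\min}Q}\Big),\qquad\delta=\frac{\rho W}\varepsilon,\qquad\lambda=\frac{\log(1+H_0/\delta)}{H_0}\le\frac1\delta.$$

Note that $\varepsilon\le q^{\min}$. Take any

$$A>A_0:=\frac1\varepsilon\Big(\frac{2\rho}\delta+\frac{\varepsilon^2}{q^{\min}}+\eta^2Q\Big),$$

and define, for $y\le x$,

$$F(x,y)=\lambda f(x)-\log\psi(y)-A\Phi(x,y).$$

Choose a maximizer with $|x|$ as small as possible. We claim that $x=y$. Suppose not, and apply the first part of Lemma 2.

If some bundle has $f(x-z)\ge f(x)$, consider the pair $(x-z,\min(y,x-z))$. Its second state is obtained from $y$ by single removals from clearable queues, so $\psi$ does not increase. No gap increases, so neither does $\Phi$. This pair is a maximizer with smaller $|x|$, a contradiction.

Otherwise some rule has $Lf(x)\ge-\rho$. Lemma 3 then gives $\mathcal LF\ge(A-A_0)\varepsilon>0$, which is impossible at a maximum. This proves the claim.

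By concavity, $\log(1+t/\delta)\ge\lambda t$ on $[0,H_0]$. Hence

$$F(x,x)\le\lambda h(x)-\log(h(x)+\delta)\le-\log\delta,$$

and so $F\le-\log\delta$ everywhere. Evaluate $F$ at $(x^*,0)$, where $h(x^*)=H_0$, and let $A$ decrease to $A_0$. This yields

$$H_0+\delta\le\psi(0)\exp\big(dS/\delta+A_0W\big).$$

We have $\delta\ge\rho W/q^{\min}\ge4dS$, so Lemma 2 gives $\psi(0)\le9\delta/4$. Also,

$$A_0W=2+\frac{W\varepsilon}{q^{\min}}+\frac{W\eta^2Q}\varepsilon\le3+2\eta W\sqrt\kappa.$$

The result follows from $\delta\le\rho W^2/q^{\min}$ and $\tfrac94e^{13/4}<60$. $\square$

## B REGRET ANALYSIS

The proof bounds the accumulated variance through the squared bias, a standard device in discrete time (see Zamir et al., 2026).

**Proof of Proposition 3.**

*Confidence.* By a time change, $N_c(t)=\Pi_c(q_c\tau_c(t))$, where $q_c$ is the rate of cell $c$ and $\Pi_c$ is a unit Poisson process. The Chernoff bound and the inequality $k\log(k/s)-k+s\ge(\sqrt k-\sqrt s)^2$ give

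$$\Pr\Big(\big|\sqrt{\Pi_c(s)}-\sqrt s\big|\ge\zeta-1\Big)\le2e^{-(\zeta-1)^2}.$$

Take a union bound over cells and integers $1\le s\le\lceil QT\rceil$. Monotonicity extends the estimate to real $s$ at a cost of one in the radius. Thus the true rates always satisfy (2), except with probability at most $1/(1+\rho T)$.

Let $\sigma$ be the first episode start at which they fail to do so, or $T$ if there is none. By (6), the expected loss against $g$ after $\sigma$ is at most $(\rho T+dS)/(1+\rho T)\le\bar H$. Before $\sigma$, the pair $(g,h-\min h)$ is feasible in (3), so $g_k\ge g$.

The number of episodes is at most $1+P\log_2(1+QT)\le B$.

*Estimation error.* At a time $t<\sigma$ when the algorithm waits, let $\tilde q$ attain $\mathcal B_kv_k(X_t)$. Put $\Delta_e=|\sqrt{\tilde q_e}-\sqrt{q_e}|$. For the current cell $c$ of event $e$,

$$\Delta_e^2\le\min\Big(Q,\frac{4\zeta^2}{\tau_c(t_k)}\Big)\le\frac{8\zeta^2}{\tau_c(t_k)+1/Q}\le\frac{16\zeta^2}{\tau_c(t)+1/Q}.$$

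Integrating cell by cell gives

$$\int_0^\sigma\sum_e\Delta_e^2\,dt\le B. \tag{9}$$

*Decomposition.* For the chosen decision $a$, let $D_e=r(x,e,a)+v_k(x^{e,a})-v_k(x)$, so that $|D_e|\le\bar H$. Define

$$\xi=\Big|\sum_e(\tilde q_e-q_e)D_e\Big|,\qquad\Xi=\mathbb E\int_0^\sigma\xi\,dt,\qquad U=\mathbb E\int_0^\sigma\sum_eq_eD_e^2\,dt.$$

While waiting, (3) gives $r^h+\sum_eq_eD_e\ge g-\xi$. At a removal, the reward plus the change in $v_k$ is non-negative. Dynkin's formula, summed over episodes, gives

$$\mathbb E\big[g\sigma-\text{reward on }[0,\sigma]\big]\le B\bar H+\Xi. \tag{10}$$

*Variance.* Let $f_k=v_k+dS-|x|$, which lies in $[0,\bar H]$. The algorithm's removals do not decrease $f_k$, and $Lf_k\ge-\rho-\xi$ while it waits. Writing $\nabla_e$ for the change at event $e$,

$$\sum_eq_e(\nabla_ef_k)^2=L(f_k^2)-2f_kLf_k\le L(f_k^2)+2\bar H(\rho+\xi).$$

Also $D_e^2\le2(\nabla_ef_k)^2+8$. Applying Dynkin's formula to $f_k^2$, and using $8Q\le2\rho\bar H$, gives

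$$U\le2B\bar H^2+6\rho\bar HT+4\bar H\Xi.$$

Since $|\tilde q_e-q_e|\le2\sqrt{q_e}\Delta_e+\Delta_e^2$, Cauchy–Schwarz and (9) give

$$\Xi\le2\sqrt{BU}+B\bar H\le(2\sqrt2+1)B\bar H+2\sqrt{6\rho B\bar HT}+4\sqrt{B\bar H\Xi}.$$

The last term is at most $\Xi/2+8B\bar H$. Hence $\Xi\le10\sqrt{\rho B\bar HT}+24B\bar H$. Combine this with (10), the loss after $\sigma$, and $V_T(0)\le gT+H$. $\square$

## C LOWER BOUNDS

We first record a drift estimate in the style of Hajek (1982).

**Lemma 4.** *Let $Q\ge1$ and $\theta=1/(2Q)$. Suppose that $Z:\mathcal X\to\mathbb R$ changes by at most one at each event and does not increase at the policy's removals. Suppose that, before a stopping time $\sigma$, $LZ\le-1$ whenever $Z>1$. Then, for $0\le s\le t$,*

$$\Pr\big(Z(X_u)\ge b\text{ for some }u\in[s,t]\text{ with }u\le\sigma\big)\le e^{-\theta b}\big(e^{\theta(Z(X_0)-s/2)}+2t\big).$$

*Proof.* The inequality $e^v\le1+v+v^2$ on $[-1,1]$ gives $Le^{\theta Z}\le\theta e^{\theta Z}(LZ+\tfrac12)$. Considering $Z>1$ and $Z\le1$ separately, we obtain $Le^{\theta Z}\le-\tfrac\theta2e^{\theta Z}+2$ before $\sigma$. Therefore

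$$\mathbb E\big[e^{\theta Z(X_s)};\ \sigma\ge s\big]\le e^{\theta(Z(X_0)-s/2)}+2s.$$

From time $s$, stop at $t$, at $\sigma$, or on reaching level $b$, whichever comes first. This adds at most $2(t-s)$ to the expectation. Markov's inequality completes the proof. $\square$

### C.1 NETWORKS WITH A FEEDBACK CYCLE

Choose a simple cycle containing an excitatory edge. Label it $1\to2\to\dots\to n\to1$, with $n\to1$ excitatory, and read index $0$ as $n$. Put $Q=10d^2$, $\theta=1/(2Q)$ and

$$m'=\Big\lfloor\frac{\theta S}{8\log Q}\Big\rfloor,\qquad m=\Big\lfloor\frac{m'}{16nQ}\Big\rfloor,\qquad T_{\max}=e^{\theta S/4}.$$

All limits below are for $S\to\infty$ with $d$ fixed.

Queues outside the cycle have no arrivals or abandonments and have unit service rate. There are no offers. On the cycle, the default rates are $\Lambda_i=1$, $\gamma_i=2$ and $\mu_i=1$, with departure after service. As always, departure rates vanish at empty queues. Let $U_i=3(n+1-i)$ and $I_i=\mathbf 1\{x_{i-1}\ge m\}$. Each edge $i-1\to i$ changes the defaults as follows.

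| Edge set | Change |
|---|---|
| $E^\Lambda$ | $\Lambda_i=1+U_iI_i$ |
| $E^\gamma$ | $\Lambda_i=1+U_i$ and $\gamma_i=2+U_i(1-I_i)$ |
| $E^p$ | $p_{i-1,i}=1$ and $\mu_{i-1}=1+U_iI_i$ |

This network conforms to the signature and satisfies both assumptions for any clearable set. Its total rate is at most $4d+3d(d+1)\le Q$. Each entity is served at most $n$ times, because $n\to1$ is not used for routing.

Two drift bounds hold.

- If $x_{i-1}<m$ and $x_i>0$, then $Lx_i\le-1$ under every rule.
- If $x_{i-1}\ge m$ and $x_i<S$, then admitting everything gives $Lx_i\ge(1+U_i)-(3+U_{i+1})=1$, where $U_{n+1}=0$.

Let $\tau$ be the first time that $x_n\ge m'$. Apply Lemma 4 to each $x_i$, stopping when any queue reaches $m$. For every policy started empty,

$$\Pr(\tau\le t)\le ne^{-\theta m}(1+2t). \tag{11}$$

Once this level is reached, however, the cycle sustains itself.

**Lemma 5.** *Start from any state with $x_n\ge m'$, admit everything possible, and make no removals. With probability $1-o(1)$, uniformly in the initial state, $x_n\ge m'$ throughout $[5m',T_{\max}]$.*

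*Proof.* Let $s_i=4mi$ for $0\le i\le n$. Let $\sigma$ be the first time $t$ at which either $x_n<m$, or $x_i<m$ for some $i<n$ with $t\ge s_i$. On $[s_{i-1},\sigma)$, the predecessor of queue $i$ has length at least $m$.

Apply Lemma 4 from time $s_{i-1}$, with $Z=S-x_i$, $s=4m$ and $b=S-m$. The probability that $x_i<m$ at some time in $[s_i,\min(\sigma,T_{\max})]$ is at most

$$e^{-\theta m}+2T_{\max}e^{-\theta(S-m)}=o(1).$$

The only other way to have $\sigma\le T_{\max}$ is for $x_n$ to fall below $m$ before $s_n$. That requires at least $m'/2$ events. Their number is dominated by a Poisson variable of mean $Qs_n\le m'/4$, so this also has probability $o(1)$.

Thus $\sigma>T_{\max}$ with probability $1-o(1)$. Apply Lemma 4 once more to $S-x_n$ from time $s_{n-1}$, with $s=4m'$ and $b=S-m'$. Since $s_{n-1}\le m'$, the claim follows. $\square$

**Proof of Proposition 4.** Both networks have the rates above. In $\mathcal N_0$, every arrival is ordinary. In $\mathcal N_1$, arrivals at queue $n$ have a special type when $x_n\ge m'$. Every admission costs $c_0=1/(16Q)$, and every special arrival pays $1$ whether or not it is admitted. All other rewards are zero. The first property holds, and the two networks are indistinguishable until $\tau$.

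*The span.* Take $t=e^{\theta m/2}$ and work in $\mathcal N_1$. If $x_n\ge m'$, Lemma 5 gives $V_t(x)\ge(15/16-o(1))t$. By (11),

$$V_t(0)\le Qt\cdot ne^{-\theta m}(1+2t)=o(t).$$

Lemma 1 then gives $\mathrm{sp}(h)\ge t/4$ for large $S$.

*The horizon.* An *attempt* begins when an entity is admitted to the empty network. It ends when the network empties, or succeeds by reaching $x_n\ge m'$. Let $\omega$ be the supremum, over starting queues on the cycle and policies, of

$$\frac{\Pr(\text{the attempt succeeds})}{\mathbb E[\text{admissions in the attempt, including the first}]}.$$

Set $T=16(n+1)/\omega$.

Consider starting at queue $n$ and admitting at most $m'$ entities, all to that queue. This succeeds if the next $m'-1$ events are arrivals there. Hence $\omega\ge Q^{-m'}/m'$, and $T\le T_{\max}$ for large $S$.

Now choose an attempt policy with ratio at least $\omega/2$, and let $a$ be its expected number of admissions. Waiting for its first arrival takes expected time at most $1\le a$. The attempt lasts at most $na$ in expectation, since services occur at rate at least one and each entity is served at most $n$ times. If this policy is repeated until success, Wald's identity gives

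$$\mathbb E\tau\le\frac{(n+1)a}{\omega a/2}=\frac T8.$$

Thus $\Pr(\tau\le T/2)\ge3/4$, and (11) implies $T\ge e^{\Omega(S)}$. Admitting everything after $\tau$ and using Lemma 5 shows that, in $\mathcal N_1$,

$$V_T(0)\ge\Big(\frac34-o(1)\Big)\Big(\frac T2-5m'\Big)-\frac T{16}\ge\frac T4.$$

In $\mathcal N_0$, we have $V_T(0)=0$.

*The learner.* Fix any learner. Let $p=\Pr(\tau\le T)$, and let $J$ be its expected number of admissions up to $\min(\tau,T)$. Both numbers are the same in the two networks.

Extend the learner by rejecting everything after $T$. Conditionally on the past, each of its attempts follows some attempt policy. Summing the definition of $\omega$ over attempts gives $p\le\omega J$.

In $\mathcal N_1$, the learner earns at most $pQT$ in expectation. If $p\le1/(8Q)$, its regret there is at least $T/8$. Otherwise its regret in $\mathcal N_0$ is at least

$$c_0J\ge\frac{c_0p}\omega\ge\frac{T}{2048(n+1)Q^2}.\qquad\square$$

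### C.2 LIMITS OF THE BIAS BOUND

**Proof of Proposition 2(a).** We adapt the example in Proposition 4 of (TSAC). Let $S=2m$ and $a=\sqrt{1+\eta}$. The queue has unit service rate, and arrival rate $1/a$ below $m$ and $a$ from $m$ onward. It has no other events or removals. Its only reward is $r^h(x)=\operatorname{sign}(x-m)$.

When everything is admitted, the stationary law is $\pi(x)\propto a^{|x-m|}$, and the gain is zero. The gain-bias equations give

$$h(x+1)-h(x)=\frac{\sum_{x'>x}\pi(x')r^h(x')}{\pi(x)\Lambda(x)}\ge0.$$

Admission is therefore greedy, so $h$ solves (1). At $x=m$, the increment is at least $a^{m-1}$. $\square$

**Proof of Proposition 2(b).** Take three queues with no routing, abandonments or removals. Let $m=\lfloor S/2\rfloor$, $(\mu_1,\mu_2,\mu_3)=(1,20,2)$, and

$$\Lambda_1=20\cdot\mathbf 1\{x_1=0\},\qquad\Lambda_2=20\cdot\mathbf 1\{x_1\ge1,\ x_2=0\},$$

$$\Lambda_3=20\cdot\mathbf 1\{x_1=0,\ x_2\ge1\},\qquad M_1=20\cdot\mathbf 1\{x_1\ge1,\ x_3\ge m\}.$$

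There are no other offers, and the only reward is $r^h(x)=\mathbf 1\{x_3\ge m\}$. The excitatory edges are $1\to2$ and $2\to3$, and only $M_1$ violates Assumption 2. Started from $(0,0)$, the phase $(x_1,x_2)$ stays in $\{0,1\}^2$.

While $0<x_3<m$, the function $x_3+\mathbf 1\{(x_1,x_2)=(0,1)\}$ has drift at most $-1$ under every rule. Indeed, in phase $(0,1)$, services at queue 2 offset admissions to queue 3. That phase is entered at rate at most one, and queue 3 is served at rate two.

While $x_3\ge m$, accept offers only in phase $(1,1)$, and admit everything except arrivals to queue 1 in phase $(0,1)$. Let $v$ equal $0,\frac15,\frac25,\frac45$ in phases $(0,0),(1,0),(1,1),(0,1)$, respectively. When $x_3<S$, the events of rate 20 contribute exactly $4$ to the drift of $x_3+v$ in every phase. The other events contribute at least $-2-\frac15$. Thus $S-x_3-v$ has drift at most $-1$.

Apply Lemma 4 to both functions with $t=e^{\theta m/2}$. This gives $V_t(0)=o(t)$ and $V_t((0,0,S))=(1-o(1))t$. The result follows from Lemma 1. $\square$

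## D OTHER SUPPLEMENTARY MATERIAL

### D.1 MODELS COVERED BY THE RESULTS

**The monotone two-sided queue.** In the model of (TSAC), let $x_1$ count waiting customers and $x_2$ waiting servers. An entity is an arrival to its own queue when the other is empty, and an offer at the other queue otherwise. The abandonment rates of that model become our service rates. Unequal capacities are enforced by setting arrival rates to zero. The signature has no edges, no queue needs to be clearable, and $P=O(SN)$ for $N$ types. The leading term of (5) is $\tilde O(\kappa S^{1.5}\sqrt{NT})$, where our $T$ measures time rather than steps.

**Jackson and loss networks.** Let each total arrival rate be any non-increasing function of the whole state, with no offers or abandonments. This includes balking and shared capacity constraints. The signature contains only routing edges, so (5) holds even when routes contain cycles.

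**Matching markets.** Use one clearable queue per customer or server class, and one bundle per compatible match. Congestion effects may be arbitrary. If waiting servers attract customers and there is no other excitation, (5) holds for every compatibility graph. If some customer class also attracts a server class that attracts it, Proposition 4 applies.

### D.2 COMPUTATION

Take a graph on $d$ vertices with independence number $\alpha$. Set $S=1$, $\mu_i=1$ and $r^h(x)=|x|/d$. Let $\Lambda_i=1$ when no neighbor of $i$ is occupied, and $\Lambda_i=0$ otherwise. This network has no excitatory edges.

From the empty state, the occupied set is always independent, so $g\le\alpha/d$. Admitting only to a maximum independent set gives $g\ge\alpha/(2d)$. Approximating $\alpha$ within any constant factor is NP-hard (Zuckerman, 2007). The same therefore holds for the optimal gain, even with known rates and no positive feedback.
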